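# Network Learning and Planted Clique Are Hard under Circular Module-LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the generating mechanism of a network can be learned optimally in polynomial time is a basic question in statistical network analysis. The evidence against it comes from restricted classes of algorithms, or from conjectures about other planted problems such as planted clique. We derive the hardness of both problems from a cryptographic assumption: the subexponential security of Module-LWE in the presence of a bootstrapping key. This is the form of circular security on which fully homomorphic encryption rests. With a polynomial modulus, we show that no polynomial-time test detects a clique of size $K\log n$ planted in $G(n,1/2)$, for any constant $K$. We also show that no polynomial-time estimator attains the minimax rate for stochastic block models. With a subexponential modulus, the hard clique size rises to $(\log n)^{2-\varepsilon}$, and efficient estimators miss the minimax rate by a factor $(\log n)^{1-\varepsilon}$. In particular, under this assumption, the semi-relaxed Gromov–Wasserstein estimator cannot be computed efficiently, even on data drawn from a block model.

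## 1 Introduction

A basic task in network analysis is to recover edge probabilities from one observed graph. For a stochastic block model (SBM) with $n$ nodes and $k$ blocks, the optimal mean squared error has order $k^2/n^2+\log k/n$ [2]. It is attained by least squares over all node assignments. Dufour, Naepels and Santoro [1] obtain the same rate from the global minimiser of a continuous relaxation, the semi-relaxed Gromov–Wasserstein (srGW) barycenter problem. They leave open whether their solver finds that minimiser. Behind this lies an older question: is *any* efficient estimator minimax-optimal?

The answer is believed to be negative. However, NP-hardness of the objective does not settle the matter, since the data are random and an estimator need not optimise anything. The usual remedy in high-dimensional statistics is a reduction from the planted clique problem [7, 8]. A planted clique of size $3\log_2 n$ can be detected by exhaustive search, whereas known polynomial-time methods need size of order $\sqrt n$ [9, 10]. This moves the question rather than answering it. To our knowledge, the hardness of planted clique has not been derived from a standard cryptographic assumption at any statistically detectable size.

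We give such a derivation. It starts from learning with errors over modules (Module-LWE) [17, 18], in the circular form used for homomorphic encryption. The assumption concerns noisy linear equations and makes no reference to graphs or planted subsets.

**Contributions.** A Module-LWE ciphertext splits into many *slots*. Each slot is decrypted by a short piece of the key, up to a noise term shared by all slots. One can enumerate a single piece, or the noise, in far less time than is needed to break the scheme. We let each node guess a piece of the key, and define edges by decrypting with that guess. Such a graph would have visible linear structure. We erase this structure with one-time pads, and use homomorphic evaluation to cancel the pads on a hidden set of nodes whose guesses are correct.

The results are as follows.

1. We reduce circular Module-LWE to the standard planted clique problem in $G(n,1/2)$ (Proposition 3.4). This gives hardness for cliques of size up to $(\log n)^{2-\varepsilon}$ (Theorem 3.5).
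2. Under the same assumption, no polynomial-time estimator is minimax-optimal for SBMs with $n^c$ blocks, for any $c\in(0,1/2]$ (Theorem 3.8).
3. Likewise, no polynomial-time solver gets within $O(\log n/n)$ of the srGW optimum on all block models (Corollary 3.9).

**Related work.** Singular value thresholding has risk $O(k/n)$ [3, 4]. For $k\le\sqrt n$, Luo and Gao [5] prove a lower bound of order $k/(nD^4)$ for polynomial estimators of degree $D$. Ding, Hua, Slot and Steurer [6] obtain lower bounds from a low-degree conjecture.

For planted clique, lower bounds are known in restricted models, including the Metropolis process and sum-of-squares relaxations [7, 11]. Many reductions start from it [12, 13, 14], and many of its variants are equivalent [15]. The closest result that ends at it is due to Juels and Peinado [16]. They show that finding a planted clique of size $(1+\varepsilon)\log_2 n$ is as hard as finding such a clique in $G(n,1/2)$. That size is below the detection threshold.

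Lattice assumptions have given hardness for Gaussian mixtures [25, 26] and sparse noisy linear equations [27]. From [26, 27] we take the idea of letting a reduction run in time superpolynomial in the lattice dimension. Nodes that represent partial guesses go back to [28]. Noise flooding and our homomorphic evaluation are standard [19, 20, 21, 22], as is the slot decomposition [23].

**Structure of the paper.** Section 2 introduces the models and the assumption. Section 3 presents the tools (Sections 3.1 and 3.2), the reduction to planted clique (Section 3.3) and the results on network learning (Section 3.4). Section 4 discusses their scope. Appendix A gives background on the assumption, and Appendix B contains the proofs.

## 2 Setting and background

Logarithms are in base two. The *advantage* of a test is the absolute difference between its acceptance probabilities under the two hypotheses. Algorithms may sample uniformly from finite sets; simulating this with fair coins changes our bounds by $o(1)$.

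**SBMs and planted cliques.** Let $\Theta(n,k)$ be the set of matrices with zero diagonal and off-diagonal entries $\theta_{ij}=B_{z(i),z(j)}$, where $z:[n]\to[k]$ and $B\in[0,1]^{k\times k}$ is symmetric. Under $\mathbb P_\theta$, the adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$ for $i<j$. Write $\|\theta\|_n^2=n^{-2}\sum_{i\ne j}\theta_{ij}^2$. By [2],

$$
\inf_{\hat\theta}\sup_{\theta\in\Theta(n,k)}\mathbb E_\theta\|\hat\theta-\theta\|_n^2\asymp\frac{k^2}{n^2}+\frac{\log k}{n}. \tag{1}
$$

The matrix $\theta^0$ with all off-diagonal entries $1/2$ generates $G(n,1/2)$. The law $G(n,1/2,\kappa)$ is obtained by adding all edges inside a uniformly random set of $\kappa$ nodes.

**Module-LWE.** Throughout, $N$ is a power of two larger than a suitable absolute constant. Let $R=\mathbb Z[X]/(X^N+1)$ and $R_q=R/qR$. For $e\in R$, let $\|e\|_\infty$ be its largest coefficient in absolute value. A modulus $q$, a rank $w\ge1$ and a noise law $\chi$ on $R$ are *admissible* if:

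- $q$ is a product of distinct primes congruent to $1$ modulo $2N$, and $N^{13}\le q<2^N$;
- $p^w\le 2^N$ for every prime $p$ dividing $q$;
- $\chi$ is supported on $\{\|e\|_\infty\le N^2\}$.

The *key* $s$ is uniform in $R_q^w$. The *phase* of a pair $c=(a,b)\in R_q^w\times R_q$ is

$$\varphi(c)=b-\langle a,s\rangle .$$

A *sample* is a pair in which $a$ is uniform and $\varphi(c)$ is an independent draw from $\chi$.

Let $\ell$ be the bit length of $q$. Let $\mu_1,\dots,\mu_D$ be the binary digits of the coefficients of $s$, so that $D=Nw\ell$. Let $g_1,\dots,g_{(w+1)\ell}$ list the standard basis vectors of $R_q^{w+1}$ multiplied by $1,2,\dots,2^{\ell-1}$. The *bootstrapping key* is the collection

$$K_{ij}=c_{ij}+\mu_i g_j,$$

where the $c_{ij}$ are independent samples. It is the Gentry–Sahai–Waters encryption [20] of the bits of $s$ under $s$.

In the *circular Module-LWE problem*, one is given the bootstrapping key and an oracle. In the *real* case the oracle returns fresh samples. In the *null* case it returns independent uniform pairs. The task is to tell the two cases apart.

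Call a sequence of admissible parameters, indexed by $N$, *hard* if for every constant $C$, every sequence of randomized circuits of size $N^{CN}$ has advantage tending to zero.

**Assumption 2.1.** We use one of the following.

- $(\mathrm H_0)$ For every constant $C$, there is a hard sequence with $q\ge N^C$.
- $(\mathrm H_\gamma)$, for $0<\gamma<1$. There is a hard sequence with $\log q\ge N^\gamma$.

One may take $w=N^{1-o(1)}$. The lattice dimension is then $d=Nw=N^{2-o(1)}$, and the security required is only $2^{d^{1/2+o(1)}}$. Appendix A compares this with known attacks.

**Slots.** For each prime $p\mid q$, the polynomial $X^N+1$ has $N$ distinct roots in $\mathbb F_p$. A *slot* $\alpha$ consists of such a prime $p_\alpha$ and one of these roots. Let $\hat x_\alpha\in\mathbb F_{p_\alpha}$ be the value of $x\in R_q$ at that root. By the Chinese remainder theorem, $x\mapsto(\hat x_\alpha)_\alpha$ is a ring isomorphism, efficiently computable in both directions. For a *guess* $v\in\mathbb F_{p_\alpha}^w$, put

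$$\operatorname{dec}_\alpha(c,v)=\hat b_\alpha-\langle\hat a_\alpha,v\rangle .$$

At the correct guess $v=\hat s_\alpha$, this is slot $\alpha$ of $\varphi(c)$.

We use the lowest $\ell_\alpha=\lfloor\frac12\log p_\alpha\rfloor$ binary digits of each slot. A *position* is a pair $(\alpha,t)$ with $0\le t<\ell_\alpha$. We write $\operatorname{bit}_t(x)$ for digit $t$ of the least nonnegative representative of $x$. The number $\kappa_*$ of positions satisfies

$$\tfrac13N\log q\le\kappa_*\le N^2. \tag{2}$$

## 3 Main results

The reductions exploit a separation of scales. Guessing the noise of a ciphertext costs $O(N\log N)$ bits, and guessing one slot of the key costs at most $N$ bits. Both are affordable when $\log n\asymp N\log N$. The ciphertext, however, carries $\kappa_*\asymp N\log q$ usable bits, which can be far more than $\log n$.

To state the results once for both assumptions, let

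$$
h_n=\begin{cases}K\log n,\ \text{ for any fixed }K\ge1, &\text{under }(\mathrm H_0),\\ (\log n)^{1+\gamma'},\ \text{ for any fixed }0<\gamma'<\gamma, &\text{under }(\mathrm H_\gamma).\end{cases}
$$

The lemmas and propositions below are unconditional.

### 3.1 From samples to key-dependent encryptions

The bootstrapping key lets us encrypt a function of $s$ without knowing $s$. Set $\beta=N^{12}$ and

$$
\omega=(2\beta+1)^{-N},\qquad \mathcal I=\{e\in R:\|e\|_\infty\le\beta-2N^{10}\},\qquad \mathcal E=\{e\in R:\|e\|_\infty\le2\beta\}.
$$

Since $q>4\beta$, we may regard $\mathcal E$ as a subset of $R_q$.

**Lemma 3.1.** *Let $f$ be a Boolean circuit mapping the bits of a key to an element of $R_q$. There is a procedure $\operatorname{Enc}(f)$ that makes one oracle call, runs in time $\operatorname{poly}(|f|,q,N)$, and returns a pair $c=(a,b)$. Conditionally on the keys and on everything preceding the call, including $f$:*

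*(i) in the null case, $c$ is uniform;*

*(ii) in the real case, $a$ is uniform, and the noise $e=\varphi(c)-f(s)$ is independent of $a$, lies in $\mathcal E$, and takes each value in $\mathcal I$ with probability exactly $\omega$.*

The law of the noise may depend on $f$, but its restriction to $\mathcal I$ does not. Conditioning on a noise value in $\mathcal I$ therefore does not bias the random choices that went into $f$.

### 3.2 Failed attempts are nearly invisible

The clique reduction bets that $e=0$, and almost always loses. The next two facts allow us to hide the lost bets.

**Lemma 3.2.** *Every nonzero $\epsilon\in\mathcal E$ satisfies $\prod_{\alpha:\hat\epsilon_\alpha=0}p_\alpha\le(2\beta\sqrt N)^N$.*

**Lemma 3.3.** *Let $P$ have density at most $\Lambda$ with respect to the uniform law $U$ on a finite set. Insert one draw from $P$ at a uniformly random place among $M-1$ independent draws from $U$. The result is within $\sqrt{\Lambda/M}$ of $U^{\otimes M}$ in total variation.*

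In words: nonzero noise vanishes in few slots, so a failed attempt has likelihood ratio at most $N^{O(N)}$. Surrounding it with $N^{O(N)}$ decoys makes it statistically undetectable. Neither bound depends on $q$.

### 3.3 Planting a clique at an unknown location

Fix $\kappa\le\kappa_*$ and distinct positions $(\alpha_1,t_1),\dots,(\alpha_\kappa,t_\kappa)$. Put $T=N/\omega$ and $M=N^{53N}$. The graph is built in $\kappa$ levels, each of which is meant to receive one clique node.

**Algorithm 1 (reduction to planted clique).** For $j=1,\dots,\kappa$, and for each $v\in\mathbb F_{p_{\alpha_j}}^w$, perform the following *step* $T$ times.

1. Add a batch of $M$ nodes, each with level $j$ and guess $v$. Choose one of them uniformly as the *carrier*. Let $Y$ be the set of nodes of lower levels.
2. Draw independent uniform bits $\xi(y)$ for $y\in Y$, and independent uniform $\rho_\alpha\in\mathbb F_{p_\alpha}^\times$ for all slots.
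3. Compute $c=\operatorname{Enc}(f)$, for the circuit $f$ defined below.
4. For $y\in Y$ with level $i$ and guess $v_y$, set the edge indicator between the carrier and $y$ to
$$Z(y)=\xi(y)\oplus\operatorname{bit}_{t_i}\!\big(\rho_{\alpha_i}\operatorname{dec}_{\alpha_i}(c,v_y)\big). \tag{3}$$
5. Join the other nodes of the batch to $Y$ by fair coins.

Finally, add nodes until there are $n$, decide all remaining pairs by fair coins, and permute the nodes uniformly.

We define $f$ recursively, together with a set of *marked* nodes. A step with level $j$ and guess $v$ is *active* if $v=\hat s_{\alpha_j}$ and exactly $j-1$ nodes $x_1,\dots,x_{j-1}$ have been marked so far. At an inactive step, $f(s)=0$. At an active step, $f(s)$ has slots

$$
\widehat{f(s)}_\alpha=\rho_\alpha^{-1}m_\alpha,\qquad m_\alpha=\sum_{i<j:\ \alpha_i=\alpha}2^{t_i}\big(1-\xi(x_i)\big). \tag{4}
$$

The carrier of an active step is marked if $\varphi(c)=f(s)$. Thus $x_i$ has level $i$ and guess $\hat s_{\alpha_i}$.

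The algorithm does not know which steps are active or which nodes are marked. It can nevertheless write down $f$. The circuit has the carriers, pads, multipliers and ciphertexts of the earlier steps hard-wired, as well as the current $\xi$ and $\rho$. On input $s$, it replays the recursion once.

**Proposition 3.4.** *For admissible parameters, $\kappa\le\kappa_*$ and $n\ge N^{66N}$, Algorithm 1 runs in time $\operatorname{poly}(n)$. In the null case its output has law $G(n,1/2)$. In the real case its output is within $2^{-N}$ of $G(n,1/2,\kappa)$ in total variation.*

**Theorem 3.5 (Planted clique).** *Suppose Assumption 2.1 holds, and let $\kappa_n\le h_n$. Every randomized polynomial-time test between $G(n,1/2)$ and $G(n,1/2,\kappa_n)$ has advantage tending to zero. If also $\kappa_n\ge3\log n$, every such algorithm finds a $\kappa_n$-clique in $G(n,1/2,\kappa_n)$ with probability tending to zero.*

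**Remark 3.6 (Running time).** Suppose the sequences in $(\mathrm H_0)$ resist circuits of size $2^{N^{2-\delta}}$ for every $\delta>0$. Since the proof has $\log n=O(N\log N)$, it then rules out tests running in time $n^{(\log n)^{1-\delta}}$ for every $\delta>0$. This nearly matches the time $n^{O(\log n)}$ of exhaustive search.

### 3.4 Hardness of network learning

A single small clique barely affects the loss in (1). For estimation we therefore keep every noise value, and use it as the block label of a node.

**Algorithm 2 (reduction to SBM estimation).** A *table* is generated as follows. Draw independent uniform $F(\alpha,v)\in\mathbb F_{p_\alpha}$ for all slots $\alpha$ and guesses $v$. Compute $c=\operatorname{Enc}(f)$, where $f(s)$ has slots $F(\alpha,\hat s_\alpha)$. The table has entries

$$\operatorname{dec}_\alpha(c,v)-F(\alpha,v). \tag{5}$$

The graph is then built in four stages.

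1. Create $\lfloor n/2\rfloor$ *row nodes*, and a *column node* $(\alpha,t,v)$ for each position $(\alpha,t)$ and guess $v$. Draw an independent uniform shift $\eta_\alpha\in\mathbb F_{p_\alpha}$ for each slot.
2. For each row node $i$, let $W_i$ be the sum of $N^2$ fresh tables.
3. For each $(i,\alpha,v)$, let $x\in\{0,\dots,p_\alpha-1\}$ represent $W_i(\alpha,v)+\eta_\alpha$. If $x<2^{\ell_\alpha}\lfloor p_\alpha/2^{\ell_\alpha}\rfloor$, join $i$ to $(\alpha,t,v)$ exactly when $\operatorname{bit}_t(x)=1$. Otherwise decide these $\ell_\alpha$ pairs by fair coins.
4. Add nodes until there are $n$, and decide all remaining pairs by fair coins.

**Proposition 3.7.** *For admissible parameters and $n\ge k\ge N^{15N}$, Algorithm 2 runs in time $\operatorname{poly}(n)$. In the null case its output has law $G(n,1/2)$. In the real case, conditionally on an event of probability at least $1-n2^{-N^2}-2N^{-1/2}$, its output is a mixture of laws $\mathbb P_\theta$. Each $\theta$ in the mixture belongs to $\Theta(n,k)$, has entries in $\{0,\frac12,1\}$, and satisfies*

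$$\|\theta-\theta^0\|_n^2\ge\frac{\kappa_*}{10n}.$$

**Theorem 3.8 (SBM estimation).** *Suppose Assumption 2.1 holds. Fix $c\in(0,1/2]$ and let $k=\lfloor n^c\rfloor$. Every randomized polynomial-time estimator satisfies, for all large $n$,*

$$\sup_{\theta\in\Theta(n,k)}\mathbb E_\theta\|\hat\theta-\theta\|_n^2\ge\frac{h_n}{n}.$$

For these $k$, the minimax risk (1) has order $\log n/n$. Under $(\mathrm H_0)$, efficient estimators thus lose an unbounded factor. Under $(\mathrm H_\gamma)$, they lose a factor of order at least $(\log n)^{\gamma'}$.

The same construction applies to the srGW objective of [1],

$$\mathcal L_A(\pi,B)=\sum_{i,j=1}^n\sum_{u,u'=1}^k(A_{ij}-B_{uu'})^2\,\pi_{iu}\pi_{ju'}.$$

Here $\pi$ is nonnegative with row sums $1/n$, and $B\in[0,1]^{k\times k}$ is symmetric.

**Corollary 3.9 (srGW barycenters).** *In the setting of Theorem 3.8, fix a randomized polynomial-time algorithm returning a feasible pair $(\pi,B)$. For all large $n$ there is $\theta\in\Theta(n,k)$ such that*

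$$\mathbb P_\theta\big(\mathcal L_A(\pi,B)\le\min\mathcal L_A+h_n/n\big)<2/3.$$

**Comparison with prior work.** The lower bound of [5] is numerically much larger than ours, but it applies only to low-degree polynomials. Theorem 3.8 covers all polynomial-time estimators and assumes nothing about planted problems. It is consistent with the guarantee in [1] for the *global* srGW minimiser. Under Assumption 2.1, however, that guarantee cannot carry over, uniformly on $\Theta(n,k)$, to a solver stopped after polynomial time.

## 4 Discussion

We have shown that detecting moderately small planted cliques, or estimating block models optimally, would break a standard form of homomorphic encryption in subexponential time. This ties both statistical–computational gaps to an assumption studied independently of random graphs.

The results have three limitations. First, they use circular security, which is not known to follow from worst-case lattice hardness. The message (4) depends on the key, and we do not know how to avoid this. Second, the gaps are polylogarithmic, whereas the conjectured ones extend to clique size $n^{1/2-\varepsilon}$ and risk $k/n$. Third, the hard block models have some singleton blocks. They belong to the class in (1), but we prove nothing for balanced models or Hölder graphons. Removing the circularity would be the most significant next step, since it would base planted clique on a worst-case problem.

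## A Background

This appendix explains why Assumption 2.1 is plausible. It is not used in the proofs.

**A concrete choice of parameters.** Take $w=\lfloor N/\log^2N\rfloor$. Let $\chi$ have independent discrete Gaussian coefficients of width $N$, truncated at $N^2$. Quantitative forms of Linnik's theorem supply $N$ primes congruent to $1$ modulo $2N$ and of size $N^{O(1)}$. Multiply them until the product exceeds $N^C$, with $C\ge13$, or exceeds $2^{N^\gamma}$. The resulting parameters are admissible for large $N$.

**Known attacks.** The standard estimates [29] put the cost of known attacks at $2^{\Omega(d/\log q)}$, where $d=Nw$. This is $2^{N^{2-o(1)}}$ for $(\mathrm H_0)$ and $2^{N^{2-\gamma-o(1)}}$ for $(\mathrm H_\gamma)$. Both are far above the $2^{O(N\log N)}$ that the assumption excludes.

**Circular security.** Without the bootstrapping key, Module-LWE with Gaussian noise is supported by quantum reductions from worst-case problems on module lattices [18]. Publishing an encryption of the key is the usual way to evaluate circuits of unbounded depth [19, 21, 22]. That this preserves security is a separate assumption, surveyed in [24]. We know of no attack that exploits it for the scheme used here.

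## B Proofs

**Proof of Lemma 3.1.** We follow the selector and bootstrapping constructions of [21, 22]. Admissibility gives $\ell\le N$, $(w+1)\ell\le N^2$ and $D\le N^3$. The phase is $R_q$-linear, and $\|xy\|_\infty\le N\|x\|_\infty\|y\|_\infty$ in $R$. All errors below are measured in $\|\cdot\|_\infty$.

*Selection.* Given pairs $c_0,c_1$, use binary expansion to write $c_1-c_0=\sum_jr_jg_j$, where each $r_j\in R$ has coefficients in $\{0,1\}$. Define

$$\operatorname{sel}_i(c_0,c_1)=c_0+\sum_jr_jK_{ij}=c_{\mu_i}+\sum_jr_jc_{ij}.$$

Its phase is $\varphi(c_{\mu_i})$, up to an error of at most $N^2\cdot N\cdot N^2=N^5$.

*Lookup.* Let $c$ be a pair and $H:\mathbb Z_q\to R_q$ any function. The constant coefficient of $\varphi(c)$ has the form $y^*=y_0+\sum_i\lambda_i\mu_i$, where $y_0,\lambda_i\in\mathbb Z_q$ are computable from $c$. For all $y\in\mathbb Z_q$, set

$$c^{D,y}=(0,H(y)),\qquad c^{i-1,y}=\operatorname{sel}_i\big(c^{i,y},c^{i,y+\lambda_i}\big)\quad(i=D,\dots,1).$$

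Errors accumulate only along the path chosen by the bits $\mu_i$. Hence $c^{0,y_0}$ has phase $H(y^*)$, with error at most $DN^5\le N^8$. This takes $qD$ selections.

*Circuits.* We may assume $f$ consists of NAND gates. Put $\Delta=\lfloor q/4\rfloor$. Represent a wire carrying the bit $\mu$ by a pair with phase $\mu\Delta$, up to error $N^8$. Constants are represented by $(0,0)$ and $(0,\Delta)$, and input $i$ by $\operatorname{sel}_i((0,0),(0,\Delta))$.

At a gate, add the two input pairs. The constant coefficient of the phase is within $2N^8<\Delta/2$ of $0$, $\Delta$ or $2\Delta$, according to the number of inputs equal to one. A lookup therefore gives a representation of the output wire.

Finally, write $f(s)=\sum_{i<N,\,t<\ell}o_{it}2^tX^i$ in terms of the output bits. One lookup per bit gives a pair with phase $o_{it}2^tX^i$, up to error $N^8$. Their sum $c_f$ has phase $f(s)$, up to error $N^{10}$.

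*Randomization.* Return $c=c_f+c'+(0,u)$, where $c'$ is an oracle answer and $u$ is uniform on $\{\|u\|_\infty\le\beta\}$. In the null case $c$ is uniform. In the real case $a$ is uniform and independent of $e=e'+u$, where $e'$ is independent of $u$ and $\|e'\|_\infty\le2N^{10}$. Thus $e\in\mathcal E$. For $\epsilon\in\mathcal I$, the point $\epsilon-e'$ lies in the range of $u$, so $\mathbb P(e=\epsilon\mid e')=\omega$. ∎

**Proof of Lemma 3.2.** Consider the integer matrix of multiplication by $\epsilon$ on $R\cong\mathbb Z^N$. Its determinant is nonzero, since $X^N+1$ is irreducible over $\mathbb Q$. Its columns are signed cyclic shifts of $\epsilon$, so Hadamard's inequality bounds the absolute value of the determinant by $(2\beta\sqrt N)^N$.

Modulo a prime $p\mid q$, the matrix is diagonal in slot coordinates. Its corank is therefore the number $z_p$ of slots with $p_\alpha=p$ and $\hat\epsilon_\alpha=0$. By the Smith normal form, $p^{z_p}$ divides the determinant. The primes are distinct, so $\prod_pp^{z_p}$ divides it too. ∎

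**Proof of Lemma 3.3.** Let $g$ be the density of $P$. The resulting vector has density $M^{-1}\sum_ig(x_i)$ with respect to $U^{\otimes M}$. This has mean one and variance at most $\mathbb E_Ug^2/M\le\Lambda/M$. The Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Proposition 3.4.** The number of steps is $S\le\kappa2^NT\le N^{13N}$, so the batches contain at most $SM\le N^{66N}\le n$ nodes. Each circuit $f$ treats earlier ciphertexts as constants and has size $\operatorname{poly}(n)$. Since $q\le n$, the running time is polynomial.

In the null case, $c$ is independent of $(\xi,\rho)$ given the past. The row (3) is then uniform, and the output is $G(n,1/2)$.

For the real case, fix $s$ and the bootstrapping key. Consider one step, and condition on all data from earlier steps. This determines whether the step is active and which nodes are marked. By Lemma 3.1, the variables $\xi,\rho,a$ are independent and uniform.

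For a fixed $\epsilon\in\mathcal E$, let $Z^\epsilon$ be the row (3) with $c$ replaced by $(a,\langle a,s\rangle+f(s)+\epsilon)$. It is a function of $(\xi,\rho,a)$, and the actual row is $Z=Z^e$. For every $z\in\{0,1\}^Y$,

$$\mathbb P(Z=z,\ e=\epsilon)\le\mathbb P(Z^\epsilon=z). \tag{6}$$

*Inactive steps.* Here $f(s)=0$, so each $Z^\epsilon$ is uniform. Summing (6) shows that $Z$ has density at most $|\mathcal E|\le N^{25N}$ with respect to the uniform law.

*Active steps.* The value $f(s)$ depends on $\xi$ only through $\xi(x_1),\dots,\xi(x_{j-1})$. Given these bits, $\rho$ and $a$, the entries of $Z^\epsilon$ at unmarked nodes are independent fair bits. Marked nodes hold correct guesses, so

$$Z^\epsilon(x_i)=\xi(x_i)\oplus\operatorname{bit}_{t_i}\big(m_{\alpha_i}+\rho_{\alpha_i}\hat\epsilon_{\alpha_i}\big). \tag{7}$$

Take first $\epsilon=0$. The positions are distinct and $m_\alpha<2^{\ell_\alpha}<p_\alpha$, so (4) makes every entry in (7) equal to one. By Lemma 3.1, the event $e=0$ has probability $\omega$ and is independent of $(\xi,\rho,a)$. Given this event, the carrier is joined to all marked nodes, and to the rest of $Y$ by independent fair coins.

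Now take $\epsilon\ne0$, and condition on the bits $\xi(x_i)$. Entries of (7) in different slots are independent. Let $n_\alpha\le\ell_\alpha$ be the number of these entries in slot $\alpha$.

If $\hat\epsilon_\alpha\ne0$, then $m_\alpha+\rho_\alpha\hat\epsilon_\alpha$ is uniform on $p_\alpha-1$ residues. At most $(p_\alpha-1)2^{-\ell_\alpha}+1$ residues share any given lowest $\ell_\alpha$ digits. Since $2^{\ell_\alpha}\le\sqrt{p_\alpha}$, each value of the $n_\alpha$ entries has probability at most $2^{-n_\alpha}(1+2p_\alpha^{-1/2})$. If $\hat\epsilon_\alpha=0$, we use the trivial bound $1\le2^{-n_\alpha}p_\alpha$.

The modulus has at most $N$ prime factors, and the $i$-th smallest exceeds $2Ni$. Hence

$$\sum_\alpha2p_\alpha^{-1/2}\le2N\sum_{i\le N}(2Ni)^{-1/2}\le3N.$$

With Lemma 3.2, this gives

$$\mathbb P(Z^\epsilon=z)\le2^{-|Y|}\exp(3N)\,(2\beta\sqrt N)^N.$$

Sum (6) over $\epsilon\ne0$ and divide by $1-\omega\ge1/2$. Given $e\ne0$, the row $Z$ has density at most

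$$2(4\beta+1)^N\exp(3N)\,(2\beta\sqrt N)^N\le N^{25N}.$$

*Comparison with an ideal process.* Call the *record* of a step the edges from its batch to $Y$, together with the newly marked node, if there is one. The record does not identify an unmarked carrier. Since $s$ is fixed, earlier records determine whether a step is active.

Define an ideal process on records as follows. At an active step, mark a uniform node of the batch with probability $\omega$, and join it to all earlier marked nodes. Decide every other edge, at every step, by a fair coin.

In the real process, the choice of carrier is independent of $(Z,e)$. Given a new mark, the real and ideal records therefore have the same law. At an inactive step, or given $e\ne0$ at an active one, Lemma 3.3 shows that they differ by at most

$$\sqrt{N^{25N}/M}=N^{-14N}$$

in total variation. This holds conditionally on all earlier data. By convexity, it also holds conditionally on the earlier records alone. Coupling the steps in order, the two sequences of records are within $SN^{-14N}\le N^{-N}$.

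In the ideal process, each level has $T$ steps with the correct guess. All $\kappa$ levels thus receive a mark, except with probability at most $\kappa(1-\omega)^T\le N^2\exp(-N)$. The marks are chosen without reference to the edges. Given the marks, they form a clique and all other edges are independent fair coins. When there are $\kappa$ marks, completing the graph and permuting its nodes gives exactly $G(n,1/2,\kappa)$. The total error is at most $N^{-N}+N^2\exp(-N)\le2^{-N}$. ∎

**Proof of Theorem 3.5.** Given $n$, let $N$ be the largest power of two with $N^{66N}\le n$. Then $n<(2N)^{132N}$, so $\log n=O(N\log N)$. By (2), we can choose the hard sequence so that

$$\kappa_*\ge200\,h_n\quad\text{for all large }n. \tag{8}$$

Under $(\mathrm H_0)$, it suffices to take $q\ge N^C$ with $C$ large in terms of $K$. Under $(\mathrm H_\gamma)$, we have $\kappa_*\ge N^{1+\gamma}/3$, whereas $h_n=O((N\log N)^{1+\gamma'})$.

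Suppose a polynomial-time test has advantage at least $\delta>0$ for infinitely many $n$. For each of the corresponding values of $N$, hard-wire one such $n$ and its $\kappa_n$, and apply the test to the output of Algorithm 1. The resulting circuits have size $\operatorname{poly}(n)=N^{O(N)}$. By Proposition 3.4 their advantage is at least $\delta-2^{-N}$, contradicting hardness.

For the last claim, a union bound shows that $G(n,1/2)$ contains a clique of size at least $3\log n$ with probability $o(1)$. Running a clique finder and checking its output is therefore a test whose advantage is at least its success probability minus $o(1)$. ∎

**Proof of Proposition 3.7.** There are at most $\kappa_*2^N\le n/2$ column nodes, and each table takes time $\operatorname{poly}(n)$. Stage 3 turns a uniform residue into $\ell_\alpha$ independent fair bits. In the null case $c$ is independent of $F$, so all tables are uniform and the output is $G(n,1/2)$.

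In the real case, fix $s$ and the bootstrapping key. The tables are then independent. Call $(\alpha,v)$ a *key entry* if $v=\hat s_\alpha$. The table (5) equals

$$\hat e_\alpha+\langle\hat a_\alpha,\hat s_\alpha-v\rangle+F(\alpha,\hat s_\alpha)-F(\alpha,v),$$

so its key entries are the $\hat e_\alpha$.

Call a table *clean* if $e\in\mathcal I$. This has probability $|\mathcal I|\omega\ge(1-2N^{-2})^N\ge1/2$. By Lemma 3.1, conditioning on any particular $e\in\mathcal I$ leaves $(F,a)$ uniform. The terms $F(\alpha,v)$ then make the non-key entries independent and uniform.

With probability at least $1-n2^{-N^2}$, every $W_i$ has a clean summand. Condition on values of all the noises for which this holds, and on $\eta$. The non-key entries of all the $W_i$ are now independent and uniform. The key entries of $W_i$ are the slots of its total noise $e_i$, which satisfies $\|e_i\|_\infty\le2\beta N^2$.

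The graph therefore has independent edges, with probabilities $\theta_{ij}\in\{0,\frac12,1\}$. An off-diagonal probability can differ from $1/2$ only between a row node $i$ and one of the $\kappa_*$ column nodes $(\alpha,t,\hat s_\alpha)$. It depends on $i$ only through $e_i$. Group the row nodes by $e_i$, give each of these column nodes its own block, and put all other nodes in one block. The number of blocks is at most

$$(4N^{14}+1)^N+\kappa_*+1\le N^{15N}\le k.$$

It remains to bound $\|\theta-\theta^0\|_n$. The shifts are independent of the noises. Each key entry thus falls in the coin-tossing case of stage 3 with probability at most $2^{\ell_\alpha}/p_\alpha\le N^{-1/2}$. By Markov's inequality, with probability at least $1-2N^{-1/2}$, at least half of the $\lfloor n/2\rfloor\kappa_*$ relevant probabilities lie in $\{0,1\}$. In that case

$$\|\theta-\theta^0\|_n^2\ge\frac{\lfloor n/2\rfloor\kappa_*}{4n^2}\ge\frac{\kappa_*}{10n}.$$

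Both events are determined by the noises and $\eta$. Conditioning on their intersection therefore gives the stated mixture. ∎

**Proof of Theorem 3.8.** Let $N$ be the largest power of two with $N^{15N}\le k$. Then $\log n=O(N\log N)$, with a constant depending on $c$. As before, we may arrange (8). The exceptional probability in Proposition 3.7 tends to zero.

Suppose that an estimator has worst-case risk below $h_n/n\le\kappa_*/(200n)$ for infinitely many $n$. Apply it to the output of Algorithm 2, and accept when

$$\|\hat\theta-\theta^0\|_n^2\ge\frac{\kappa_*}{40n}.$$

Since $\theta^0\in\Theta(n,k)$, Markov's inequality bounds the acceptance probability in the null case by $1/5$. For each $\theta$ in Proposition 3.7, rejection and the triangle inequality imply $\|\hat\theta-\theta\|_n^2\ge\kappa_*/(40n)$. This also has probability at most $1/5$. We obtain circuits of size $N^{O(N)}$ with advantage at least $3/5-o(1)$ for infinitely many $N$, a contradiction. ∎

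**Proof of Corollary 3.9.** Given $(\pi,B)$, draw labels $z(i)$ independently with probabilities $n\pi_{iu}$. The terms of $\mathcal L_A(\pi,B)$ with $i\ne j$ sum to the expected value of $\|A-\theta\|_n^2$, where $\theta_{ij}=B_{z(i),z(j)}$. The terms with $i=j$ sum to a number in $[0,1/n]$. Deterministic labelings are feasible, so

$$\min_{\theta\in\Theta(n,k)}\|A-\theta\|_n^2\le\min\mathcal L_A\le\min_{\theta\in\Theta(n,k)}\|A-\theta\|_n^2+\frac1n. \tag{9}$$

Put $L_0=\|A-\theta^0\|_n^2=(n-1)/(4n)$, which does not depend on $A$.

Suppose $A\sim G(n,1/2)$. A labeling $z$ divides the unordered node pairs into at most $k^2\le n$ nonempty cells. For a cell $C$, let $\sigma_C=\sum_{\{i,j\}\in C}(2A_{ij}-1)$. The best block matrix for $z$ achieves

$$L_0-\frac1{2n^2}\sum_C\frac{\sigma_C^2}{|C|}.$$

The $\sigma_C$ are independent sums of random signs, so $\mathbb E\exp(\sigma_C^2/(4|C|))\le\sqrt2$. By (9), Markov's inequality and a union bound over labelings,

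$$\mathbb P\Big(\min\mathcal L_A<L_0-\frac{2\log n}{n}\Big)\le k^n2^{n/2}\exp(-n\log n)=o(1).$$

Now choose parameters as in the proof of Theorem 3.8, and let $\theta$ be as in Proposition 3.7. Under $\mathbb P_\theta$, we have $A_{ij}=\theta_{ij}$ whenever $\theta_{ij}\ne1/2$. Hence, by (8),

$$\|A-\theta\|_n^2=L_0-\|\theta-\theta^0\|_n^2\le L_0-\frac{20h_n}{n}.$$

By (9) and $h_n\ge\log n$, any feasible pair within $h_n/n$ of the optimum has value below $L_0-2\log n/n$.

If the corollary failed for infinitely many $n$, we could run the solver on the output of Algorithm 2 and compare its value with this threshold. This would give circuits of size $N^{O(N)}$ with advantage at least $2/3-o(1)$, contradicting Assumption 2.1. ∎
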